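# Which Constraint Languages Keep Polynomial Delay under Lexleader Constraints?

Claude

*Autonomous unpublished manuscript*

## Abstract

A *lexleader constraint* discards those solutions of a constraint satisfaction problem (CSP) that a given symmetry maps to lexicographically smaller ones. We ask when the remaining solutions can be listed with polynomial delay, if a list of variable symmetries and a variable order are part of the input. We answer this question for every constraint language over a finite ordered domain. If the language has a binary polymorphism $f$ with $f(u,u)=u$ and $f(u,v)\ge\max(u,v)$, then there is an algorithm with polynomial delay. Otherwise there is not even an output-polynomial algorithm, unless $\mathcal P=\mathcal{NP}$. Over the Boolean domain, the first case consists of the dual Horn languages.

Januschowski, Smith and van Dongen stated that lexleader constraints for products of disjoint transpositions preserve polynomial delay in every class that is closed under domain reductions. We show that this is false unless $\mathcal P=\mathcal{NP}$, even for acyclic CSPs over four values where the algorithm chooses the variable and value orders after seeing the symmetries. We prove that it is true for single transpositions and, more generally, for constraints that order interchangeable rows.

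## 1 Introduction

A user who wants all solutions of a symmetric CSP rarely wants many symmetric copies of each. The usual remedy is to select some symmetries and add a lexleader constraint for each of them (Crawford et al., 1996). We call the solutions that satisfy these constraints the *survivors*. Every orbit of solutions contains a survivor, so the constraints do not change the complexity of deciding satisfiability. They may, however, change the complexity of finding all solutions.

Januschowski et al. (2010) raised this issue for *conservative* classes, which are the classes closed under domain reductions. Their main result says that, in every tractable conservative class, the survivors can be listed with polynomial delay if the lexleader constraints belong to a family called LEX. This family includes the constraints of all products of disjoint transpositions. The proof has a gap, which we locate in Example 3. This leaves the question of which tractable CSPs really do stay easy to enumerate.

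**Main Contribution.** We give a complete answer for constraint languages over finite ordered domains, with the symmetries and the variable order in the input (Theorem 11). Assuming $\mathcal P\neq\mathcal{NP}$, the survivors can be listed with polynomial delay if and only if the language is closed under a binary operation $f$ such that

$$f(u,u)=u \quad\text{and}\quad f(u,v)\ge\max(u,v)\qquad\text{for all values } u,v. \tag{1}$$

The algorithm handles arbitrary variable symmetries. The lower bound excludes all output-polynomial algorithms, and it needs only constraints in LEX of bounded length. For example, dual Horn clauses keep polynomial delay, while Horn clauses, binary clauses and linear equations modulo 2 lose it. The same proof classifies all tractable conservative classes that are closed under disjoint unions (Corollary 10).

One might blame the hardness on a bad variable order. Indeed, Januschowski et al. allow the order to be adapted to the CSP. Our second result is that adapting the orders does not help in general. We construct acyclic CSPs over four values, together with symmetries, for which a single reduction works under every variable order and every value order (Theorem 13).

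Our third result repairs part of the original statement. Constraints of length one, and constraints that order interchangeable rows, preserve polynomial delay in every tractable conservative class (Theorem 4). Constraints of length two already cause hardness when they are combined with one intensional cardinality constraint (Theorem 2).

For such lower bounds it is not enough to show that extending a partial assignment to a survivor is hard. An algorithm could print exponentially many easy survivors while it searches for the difficult ones. We therefore need instances in which the lexleader constraints do two jobs. They must encode a hard problem, and they must break the symmetry so well that only polynomially many other solutions survive.

**Structure of the Paper.** Sections 2 and 3 fix notation and review earlier work. Section 4 treats short lexleader constraints and shows the mechanism behind our lower bounds in its simplest form. Section 5 proves the classification. Section 6 lets the algorithm choose the orders.

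## 2 Notation and Definitions

A CSP $C$ consists of variables, an explicitly listed finite domain of integers for each variable, and constraints. A constraint has a scope, in which variables may repeat, and a relation. Relations are given as lists of allowed tuples, except in Section 4.1. We write $\mathrm{Sol}(C)$ for the set of solutions. For assignments $s$ and $t$, we write $s\le t$ if $s(x)\le t(x)$ for every variable $x$.

A class of CSPs is *tractable* if satisfiability of its members is decidable in polynomial time. It is *conservative* if it is closed under replacing domains by subsets. It is *closed under disjoint unions* if placing renamed copies of members side by side always gives a member. In a tractable conservative class, we can decide in polynomial time whether a partial assignment extends to a solution.

A *constraint language* $\Gamma$ is a set of relations over a finite set $D$ of integers. The class $\mathrm{CSP}(\Gamma)$ consists of the CSPs with all domains equal to $D$ and all relations in $\Gamma$. An operation $f\colon D^2\to D$ is a *polymorphism* of $\Gamma$ if every relation in $\Gamma$ is closed under applying $f$ componentwise.

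For a permutation $\sigma$ of the variables, let $s\sigma$ be the assignment $x\mapsto s(\sigma(x))$. We call $\sigma$ a *symmetry* of $C$ if $s\sigma\in \mathrm{Sol}(C)$ whenever $s\in\mathrm{Sol}(C)$. Our algorithms need nothing more. The symmetries in our lower bounds also map constraints to constraints, so they are constraint symmetries in the sense of Cohen et al. (2006).

A variable order $x_1\prec\dots\prec x_n$ and an order on the values determine a lexicographic order $\le_{lex}$ on assignments. Values carry the natural order, except where Section 6 says otherwise. The *lexleader constraint* of $\sigma$ is $s\le_{lex}s\sigma$. Given a list $\Sigma$ of symmetries, a *survivor* is a solution that satisfies the lexleader constraint of every $\sigma\in\Sigma$. The least solution is always a survivor. For a class $P$, the problem $\mathrm{Surv}(P)$ is to list the survivors without repetition, given $C\in P$, $\Sigma$ and $\prec$.

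Suppose that $\sigma$ is an *involution*, that is, a product of disjoint transpositions $(y_1\,z_1)\cdots(y_k\,z_k)$. Write it so that $y_j\prec z_j$ for all $j$ and $y_1\prec\dots\prec y_k$. The first variable on which $s$ and $s\sigma$ differ is always some $y_j$. Hence the lexleader constraint is equivalent to

$$[y_1,\dots,y_k]\le_{lex}[z_1,\dots,z_k].$$

This constraint is in the family LEX of Januschowski et al. We call $k$ its *length*.

An algorithm has *polynomial delay* if the time before its first output, between consecutive outputs, and after its last output is polynomial in the input size. It is *output-polynomial* if its total time is polynomial in the input size and the number of outputs. The first property implies the second. Our lower bounds rest on a standard argument (see Lawler et al., 1980).

**Lemma 1.** *Suppose that the instances $I$ of an $\mathcal{NP}$-hard problem are mapped in polynomial time to instances of an enumeration problem. Suppose that certain outputs, called witnesses, can be recognised in polynomial time, and that for some polynomial $p$:*

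- *a no-instance $I$ gives at most $p(|I|)$ outputs, none of which is a witness;*
- *a yes-instance gives at least one witness.*

*Then the enumeration problem has no output-polynomial algorithm unless $\mathcal P=\mathcal{NP}$.*

*Proof.* Run such an algorithm for the time that it is allowed when there are $p(|I|)$ outputs. If it has not stopped, then $I$ is a yes-instance. If it has stopped, look for a witness among its outputs. □

We reduce from Vertex Cover (Garey and Johnson, 1979) and from the 2-colourability of 3-uniform hypergraphs (Lovász, 1973). Both are $\mathcal{NP}$-complete. A 2-colouring of a hypergraph is *proper* if no edge is monochromatic.

## 3 Related Work

The closest work is that of Januschowski et al. (2010). They first treat constraints in LEX on their own, completing partial assignments with the largest value. Our counterexamples do not affect that part of their paper. The same kind of padding underlies orderly generation (Read, 1978). Our Lemma 6 extends the idea by replacing the largest value with a greatest solution. It is their Theorem 7 and Corollaries 8 and 9, on combinations with other constraints, that we correct.

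Many hardness results are known for lexicographic symmetry breaking. Finding the least member of an orbit is $\mathcal{NP}$-hard (Babai and Luks, 1983; Crawford et al., 1996). Narodytska and Walsh (2013) extend this to other orders on assignments, and Anders et al. (2024) give barriers for arbitrary complete symmetry breaking predicates. These results concern a whole group, whereas our symmetries are listed and survivors are easy to recognise. Enforcing generalised arc consistency (GAC) on a conjunction of lexicographic constraints is also $\mathcal{NP}$-hard (Bessière et al., 2004; Katsirelos et al., 2010). As explained in Section 1, hardness of this kind does not by itself give a lower bound for enumeration.

Scheder and Tantow (2025) study local minima under a list of permutations, which are our survivors. They prove that it is PLS-complete to find one in a given orbit, or among the models of a formula for which one model is given. In a tractable conservative class one survivor is easy to find, and the difficulty lies in finding the others. Our constructions share two devices with theirs: control positions that come early in the order, and the representation of a bit flip as an exchange of complementary positions.

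Without symmetry breaking, tractable conservative classes have polynomial delay by backtracking (see Cohen, 2004). Assuming $\mathcal P\ne\mathcal{NP}$, a Boolean language has polynomial delay exactly if it is Horn, dual Horn, bijunctive or affine (Creignou and Hébrard, 1997). Creignou et al. (2011) classify Boolean enumeration by non-decreasing weight, where Horn and dual Horn languages also behave differently. Max-closed constraints are due to Jeavons and Cooper (1995). The languages satisfying (1) are among the generalised max-closed languages that Jonsson et al. (2008) introduced for optimisation, and solving them by GAC is a known technique. We know of no earlier classification of enumeration under lexleader constraints.

## 4 Short Lexleader Constraints

### 4.1 Constraints of Length Two

A lexleader constraint can be switched off by its first pair of variables, and it can act as a clause once its left-hand side is assigned. The following reduction uses both effects.

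**Theorem 2.** *Let $P$ be the tractable conservative class of CSPs with domains contained in $\{0,1\}$ and one intensional constraint that prescribes the sum of all variables. Unless $\mathcal P=\mathcal{NP}$, the problem $\mathrm{Surv}(P)$ has no output-polynomial algorithm, even if all lexleader constraints are in LEX and have length two.*

*Proof.* Take a graph on $\{1,\dots,n\}$ with $n\ge2$, and a number $k\le n$. Use Boolean variables $c\prec c'\prec y_1\prec\dots\prec y_n$ whose sum is $k+1$. Every permutation is a symmetry. Let $\Sigma$ contain $(c\;c')(y_i\;y_{i+1})$ for $1\le i<n$, and $(c\;y_i)(c'\;y_j)$ for each edge with ends $i<j$. The lexleader constraints are

$$[c,y_i]\le_{lex}[c',y_{i+1}]\qquad\text{and}\qquad[c,c']\le_{lex}[y_i,y_j].$$

The first family forces $c\le c'$. If $c=c'$, it also forces $y_1\le\dots\le y_n$, so at most two survivors have $c=c'$. If $(c,c')=(0,1)$, the first family is satisfied and the second says that $y_i=1$ or $y_j=1$ for each edge. These survivors are the vertex covers of size $k$. Lemma 1 applies with them as witnesses. □

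**Example 3.** The algorithm of Januschowski et al. maintains GAC on each lexleader constraint and descends whenever the original CSP has a solution in the reduced domains. The proof of their Theorem 7 claims that a survivor then lies below the current node.

Apply the reduction above to $k$ isolated vertices followed by a clique on $k+2$ vertices. Assign $c=0$, $c'=1$ and arbitrary values to the isolated vertices. Each edge constraint is now a clause on two unassigned variables, so GAC removes nothing. The sum constraint is still satisfiable. Yet there is no vertex cover of size $k$, so the algorithm visits $2^k$ nodes with no survivor below them. The proof overlooks that a partly assigned lexleader constraint can leave a disjunction, which no domain reduction expresses.

### 4.2 Transpositions and Row Exchanges

Suppose that the input includes a partition of the variables into tuples $X_1,\dots,X_m$, called *rows*. A *row exchange* swaps two rows $X_i$ and $X_j$ of equal length entry by entry, where $i<j$, and has the lexleader constraint $X_i\le_{lex}X_j$. Swapping two rows of a matrix is a row exchange under both the row-wise and the column-wise variable order. Transpositions are row exchanges for rows of length one.

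**Theorem 4.** *For every tractable conservative class $P$, the problem $\mathrm{Surv}(P)$ has polynomial delay when $\Sigma$ consists of row exchanges for one given partition. In particular, this holds when $\Sigma$ is any set of transpositions.*

*Proof.* Form an acyclic digraph on the rows, with an arc $i\to j$ for each constraint $X_i\le_{lex}X_j$. Every permutation of the rows within its connected components is a symmetry. Call a solution *sorted* if the rows of each component are lexicographically non-decreasing. Every solution is a rearrangement of exactly one sorted solution, and sorted solutions are survivors. It suffices to list with polynomial delay the sorted solutions and, for each of them, its surviving rearrangements.

*Sorted solutions.* We backtrack column by column, taking the entries of each column in the order of their rows. Let $p$ assign the columns before $h$ and an initial part of column $h$. Call two rows of a component *tied* if they agree before column $h$. We claim that $p$ extends to a sorted solution if and only if:

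1. any two rows $i<j$ of a component satisfy $X_i\le_{lex}X_j$ on the columns assigned in both; and
2. $p$ extends to a solution in which $X_j[h]\ge p(X_i[h])$ whenever $X_i$ and $X_j$ are tied, $X_i[h]$ is assigned and $X_j[h]$ is not.

Both conditions are clearly necessary. Conversely, take a solution as in the second condition and sort the rows of each component. By the first condition, the columns before $h$ do not change. Within a maximal set of tied rows, the assigned entries of column $h$ come first, are non-decreasing, and are no larger than the other entries. So they do not change either, and the sorted solution extends $p$.

The second condition asks whether a domain reduction of $C$ is satisfiable. Hence we can avoid all dead ends in polynomial time.

*Rearrangements.* The components can be rearranged independently. Let the rows of one component take the distinct values $v_1<_{lex}v_2<_{lex}\cdots$ with multiplicities $k_1,k_2,\dots$. Call a vertex set an *ideal* if it is closed under predecessors. A rearrangement survives exactly if the rows receiving $v_1$ form an ideal of size $k_1$, those receiving $v_2$ form an ideal of size $k_2$ in the remaining digraph, and so on. An acyclic digraph has ideals of all sizes, so every choice can be completed.

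It remains to list the ideals of size $k$ in an acyclic digraph (compare Wild, 2012). Suppose that some vertices have been included and some excluded. Let $I$ be the least ideal containing the former, and $J$ the greatest ideal avoiding the latter. A suitable ideal exists if and only if $I\subseteq J$ and $|I|\le k\le|J|$, because we can pass from $I$ to $J$ by adding one minimal vertex at a time. This again gives backtracking without dead ends. □

## 5 Adding Lexleader Constraints in a Given Order

In this section the symmetries are unrestricted. The complexity is governed by the following property of the solution set.

**Definition 5** (capped). *A CSP is capped if, for every partial assignment $p$ that extends to a solution, there is a solution $g$ extending $p$ such that $s\le g$ for all solutions $s$ extending $p$.*

A CSP whose solutions are closed under componentwise maximum is capped. The converse fails for the solution set $\{(0,1),(1,0),(2,2)\}$.

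### 5.1 Capped CSPs

**Lemma 6.** *Let $C$ be capped. Let $p$ assign the first $i$ variables and extend to a solution, and let $g$ be the greatest solution extending $p$. Then some survivor extends $p$ if and only if $g$ is a survivor.*

*Proof.* One direction is trivial. For the other, let $s$ be a survivor extending $p$ and let $\sigma\in\Sigma$. From $s\le g$ we get $s\sigma\le g\sigma$. Writing $t|_i$ for the first $i$ values of $t$, we have

$$g|_i=s|_i\le_{lex}(s\sigma)|_i\le_{lex}(g\sigma)|_i .$$

If $g|_i\ne(g\sigma)|_i$, then $g<_{lex}g\sigma$. Otherwise $g\sigma$ is a solution extending $p$, so $g\sigma\le g$. The values of $g\sigma$ and $g$ have the same sum, and therefore $g\sigma=g$. In both cases $g$ satisfies the lexleader constraint of $\sigma$. □

**Algorithm 1:** $\mathrm{Search}(p)$, first called with the empty assignment.

1. If no solution extends $p$, return.
2. Compute the lexicographically greatest solution $g$ extending $p$.
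3. If $g$ is not a survivor, return.
4. If $p$ assigns all variables, print $p$ and return.
5. For the next variable $x$ and each value $v$ of $x$ in increasing order, call $\mathrm{Search}(p\cup\{(x,v)\})$.

**Theorem 7.** *Let $P$ be a class of capped CSPs in which we can decide in polynomial time whether a partial assignment extends to a solution. Then Algorithm 1 solves $\mathrm{Surv}(P)$ in lexicographic order, with polynomial delay and in polynomial space.*

*Proof.* Let there be $n$ variables with at most $d$ values each. Step 2 is done greedily with at most $nd$ extension tests. As the CSP is capped, its result is the componentwise greatest solution extending $p$. By Lemma 6, a call passes Step 3 exactly if some survivor extends $p$.

Thus, before the next output or termination, the search ascends at most $n$ levels and descends at most $n$ levels. It makes at most $d$ calls at each of these levels. Each call needs $O(nd)$ extension tests and $O(n|\Sigma|)$ comparisons. Only the current branch is stored. □

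### 5.2 CSPs That Are Not Capped

We now show that disjoint copies of any one CSP that is not capped suffice for hardness. Fix such a CSP $C_0$ with $r$ variables. Regard $R=\mathrm{Sol}(C_0)$ as a set of $r$-tuples, and put $q=|R|$. For an order $\pi$ on the $r$ coordinates, let $\le_\pi$ be the corresponding lexicographic order on $R$. We first isolate two tuples that will serve as colours.

**Lemma 8.** *There are a set $E$ of coordinates, two coordinate orders $\pi$ and $\rho$ that both begin with $E$ in the same order, and tuples $a,b\in R$ that agree on $E$, such that:*

- *$a<_\rho b$ and $b<_\pi a$;*
- *if $v\in R$ agrees with $a$ on $E$ and satisfies $a\le_\rho v$ and $b\le_\pi v$, then $v\in\{a,b\}$.*

*Proof.* Choose an assignment to a set $E$ of coordinates whose set $R'\subseteq R$ of extensions is non-empty and has no componentwise greatest element. Let $\pi$ be any order beginning with $E$, and let $a$ be the $\le_\pi$-greatest member of $R'$. Some member of $R'$ exceeds $a$ in some coordinate $j\notin E$. Let $\rho$ begin with $E$, ordered as in $\pi$, and continue with $j$. Then $S=\{v\in R' : a<_\rho v\}$ is non-empty.

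Let $b$ be the $\le_\pi$-greatest member of $S$. Then $a<_\rho b$ and $b<_\pi a$. A tuple $v\neq a$ as in the second statement lies in $S$. Hence $v\le_\pi b$, and so $v=b$. □

The set $E$ is needed, for instance, for the Horn clause $x\wedge y\to z$. This relation has a greatest tuple, but it no longer has one after we set $z=0$. We may have no unary constraints at our disposal, so the lexleader constraints themselves must fix the coordinates in $E$.

**Theorem 9.** *Let $C_0$ be a CSP that is not capped, and let $P$ consist of the disjoint unions of copies of $C_0$. Unless $\mathcal P=\mathcal{NP}$, the problem $\mathrm{Surv}(P)$ has no output-polynomial algorithm. This holds even if each symmetry exchanges at most three disjoint pairs of copies, so that all lexleader constraints are in LEX and have length at most $3r$.*

*Proof.* Take $E,\pi,\rho,a,b$ from Lemma 8, and write $e=a|_E=b|_E$. Let $H$ be a 3-uniform hypergraph on $\{1,\dots,n\}$.

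*The CSP.* We call a copy of $C_0$ a *block*. A solution gives each block a value in $R$. We use data blocks $Y_1,\dots,Y_n$ and two chains of control blocks, $A_1,\dots,A_{q+1}$ and $B_1,\dots,B_{q+1}$.

Each control block has an *intended value*. The intended values of the $A$-chain are the members of $R$ in $\le_\rho$-increasing order, with $a$ listed twice. Those of the $B$-chain are the members of $R$ in $\le_\pi$-increasing order, with $b$ listed twice. By Lemma 8, the $A$-chain contains blocks $A,A',A''$, in this order, with intended values $a,a,b$. Likewise, the $B$-chain contains blocks $B,B',B''$, in this order, with intended values $b,b,a$. A *control pair* consists of two blocks in the same chain with different intended values.

*The order.* The variables are listed in four segments:

1. the blocks $A_1,\dots,A_{q+1}$, each in the order $\rho$;
2. the coordinates in $E$ of $Y_1,\dots,Y_n$, each block in the order $\pi$;
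3. the blocks $B_1,\dots,B_{q+1}$, each in the order $\pi$;
4. the other coordinates of $Y_1,\dots,Y_n$, each block in the order $\pi$.

*The symmetries.* Write $(Z\;Z')$ for the coordinatewise exchange of two blocks. The list $\Sigma$ contains:

- **(S1)** $(Z\;Z')$ for every control pair $Z,Z'$;
- **(S2)** $(Z\;Z')(Y_i\;Y_{i+1})$ for every control pair $Z,Z'$ and $1\le i<n$;
- **(S3)** $(A\;Y_i)$ and $(B\;Y_i)$ for $1\le i\le n$;
- **(S4)** $(A\;Y_i)(A'\;Y_j)(A''\;Y_k)$ and $(B\;Y_i)(B'\;Y_j)(B''\;Y_k)$ for every edge $\{i,j,k\}$ of $H$ with $i<j<k$.

Call a solution *degenerate* if the two blocks of some control pair have equal values.

*There are few degenerate survivors.* If a control pair has equal values, its constraints (S2) reduce to those of $(Y_i\;Y_{i+1})$. Each variable of $Y_i$ precedes its partner in $Y_{i+1}$, and the variables of $Y_i$ appear in the order $\pi$. So the constraints say $Y_1\le_\pi\dots\le_\pi Y_n$. Such a sequence is determined by the multiplicities of its values. Hence there are at most $q^{2q+2}(n+1)^q$ degenerate survivors, which is polynomial because $q$ is a constant.

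*The other survivors are the proper colourings.* In a non-degenerate survivor, (S1) forces every control pair to be strictly increasing, under $<_\rho$ in the $A$-chain and under $<_\pi$ in the $B$-chain. Choose from a chain one block for each intended value. The values of these blocks form a strictly increasing sequence of $q$ members of $R$, which must be all of $R$. So every control block has its intended value.

Now consider any solution whose control blocks have their intended values. It is non-degenerate and satisfies (S1). Let $\bar E$ be the set of coordinates outside $E$. The two constraints (S3) for $Y_i$ read

$$a\le_\rho Y_i\qquad\text{and}\qquad[\,Y_i|_E,\;b|_{\bar E}\,]\le_{lex}[\,e,\;Y_i|_{\bar E}\,],$$

where the restrictions are read in the order $\pi$. The first implies $e\le_{lex}Y_i|_E$, and the second implies $Y_i|_E\le_{lex}e$. Together they are therefore equivalent to

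$$Y_i|_E=e,\qquad a\le_\rho Y_i,\qquad b\le_\pi Y_i .$$

By Lemma 8, this holds exactly if $Y_i\in\{a,b\}$.

Assume that this is so for all $i$. No symmetry in (S2) or (S4) then changes a value in the second segment. Each constraint (S2) is thus decided by its strictly increasing control pair, and it is satisfied. The constraints (S4) for an edge read

$$[a,a,b]\le_{lex}[Y_i,Y_j,Y_k]\qquad\text{and}\qquad[b,b,a]\le_{lex}[Y_i,Y_j,Y_k].$$

Blocks are compared by $\le_\rho$ in the first constraint and by $\le_\pi$ in the second. Since $a<_\rho b$, the first fails exactly if all three data blocks equal $a$. Since $b<_\pi a$, the second fails exactly if all three equal $b$.

So the non-degenerate survivors correspond bijectively to the proper 2-colourings of $H$. Lemma 1 applies with them as witnesses. □

### 5.3 Classes and Languages

**Corollary 10.** *Let $P$ be a tractable conservative class that is closed under disjoint unions. If the solution set of every member is closed under componentwise maximum, then $\mathrm{Surv}(P)$ has polynomial delay. Otherwise it has no output-polynomial algorithm unless $\mathcal P=\mathcal{NP}$.*

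*Proof.* In the first case Theorem 7 applies. In the second, take solutions $s$ and $t$ of a member such that $\max(s,t)$ is not a solution. Reduce the domain of each variable $x$ to $\{s(x),t(x)\}$. A greatest solution of the resulting member would equal $\max(s,t)$. So this member is not capped, and Theorem 9 applies. □

The single constraint $x\ne y$ over $\{0,1\}$ is not capped. Disjoint unions of such constraints are acyclic. They have the broken triangle property (Cooper et al., 2010), as each variable is constrained with only one other. They also have a perfect microstructure (Salamon and Jeavons, 2008), as its complement is a disjoint union of 4-cycles. Theorem 9 therefore gives hardness for these three classes.

We can now prove our main result.

**Theorem 11.** *Let $\Gamma$ be a constraint language over a finite set $D$ of integers. If $\Gamma$ has a polymorphism satisfying (1), then $\mathrm{Surv}(\mathrm{CSP}(\Gamma))$ can be solved with polynomial delay and in polynomial space. Otherwise it has no output-polynomial algorithm unless $\mathcal P=\mathcal{NP}$, even for constraints in LEX whose length is bounded by a constant depending on $\Gamma$.*

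*Proof.* Let $f$ be a polymorphism satisfying (1). Every non-empty set of tuples that is closed under $f$ has a greatest element, obtained by combining all its members with $f$ one after another. Since $f(u,u)=u$, the solutions extending a partial assignment form a set that is closed under $f$. Hence all members of $\mathrm{CSP}(\Gamma)$ are capped.

To test whether a partial assignment extends, fix its values and enforce GAC. If a domain becomes empty, there is no extension. Suppose that none does. The initial domains are closed under $f$. Each propagation step replaces a domain by a projection of a relation that is closed under $f$, so the final domains are closed as well. The assignments that satisfy a given constraint within the final domains therefore have a greatest element. By GAC, it gives each variable in the scope the maximum of its domain. So the domain maxima form a solution, and Theorem 7 applies.

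Now suppose that no such $f$ exists. There are finitely many binary operations on $D$, so some finite $\Gamma'\subseteq\Gamma$ has the same binary polymorphisms as $\Gamma$. Let $C_0$ be its indicator problem (Jeavons et al., 1996). The variables of $C_0$ are the pairs in $D^2$. For each $k$-ary relation $Q\in\Gamma'$ and all $t,t'\in Q$, it has a constraint with relation $Q$ and scope $[(t_1,t'_1),\dots,(t_k,t'_k)]$. Its solutions are precisely the binary polymorphisms.

Both projections extend the partial assignment that maps each $(u,u)$ to $u$. A greatest extension would dominate both projections and so satisfy (1). Hence $C_0$ is not capped, and Theorem 9 applies. □

Over $\{0,1\}$, the only operation satisfying (1) is the maximum, and the relations closed under it are those definable by dual Horn clauses. Over larger domains, (1) is weaker than max-closure. For instance, $\{(0,1),(1,0),(2,2)\}$ is closed under the operation with $f(u,u)=u$ and $f(u,v)=2$ for $u\neq v$.

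## 6 Choosing the Orders

The reductions so far depend on the control variables coming early. In this section the algorithm receives only $C$ and $\Sigma$. It may choose any variable order, and any value order common to all variables, and must list the survivors for its choice. Our plan is to include symmetries for every possible choice of control variables. The first variable of the order will switch off the symmetries that belong to the wrong choices.

We use *acyclic* CSPs. These are the CSPs whose constraints can be arranged in a forest so that the constraints containing any one variable form a subtree. They form a tractable conservative class (Yannakakis, 1981).

Let $H$ be a 3-uniform hypergraph with $n$ vertices and $m$ edges, and put $N=n+3$. Consider bit vectors $w\in\{0,1\}^N$ and the *literals* $w_i$ and $\bar w_i$. We write $\ell(w)$ for the value of a literal $\ell$. A permutation $\tau$ of the literals that commutes with negation acts on bit vectors by $\ell(w\tau)=(\tau\ell)(w)$. Whenever we exchange two literals, we also exchange their negations.

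A *frame* is a triple $F=(\ell_1,\ell_2,\ell_3)$ of literals on three different bits. For each frame, fix a copy $H_F$ of $H$ whose vertices are the other $n$ bits. The frame has $2m+2$ *tests*:

- for $j\in\{2,3\}$, the exchange of $\ell_1$ with $\bar\ell_j$;
- for each edge $\{i_1,i_2,i_3\}$ of $H_F$, the exchange of $(\ell_1,\ell_2,\ell_3)$ with $(w_{i_1},w_{i_2},w_{i_3})$, and the exchange of $(\ell_1,\ell_2,\ell_3)$ with $(\bar w_{i_1},\bar w_{i_2},\bar w_{i_3})$.

Each test is an involution that involves at most six bits.

**Lemma 12.** *Let $F=(\ell_1,\ell_2,\ell_3)$ be a frame.*

1. *If $H$ is not 2-colourable, then every $w$ is fixed by some test of $F$.*
2. *If $\ell_1(w)=\ell_2(w)=\ell_3(w)=0$ and $w$ properly colours $H_F$, then every test of $F$ changes at least one of the three frame bits of $w$.*

*Proof.* If $\ell_1(w)\ne\ell_j(w)$ for some $j$, then a test of the first kind fixes $w$. Otherwise the three frame literals have the same value. If $H$ is not 2-colourable, some edge of $H_F$ is monochromatic under $w$, and one of its two tests fixes $w$.

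For the second statement, a test of the first kind sets $\ell_1$ to 1. A test of the second kind gives the frame literals three values that are not all equal, so it sets one of them to 1. □

**Theorem 13.** *Unless $\mathcal P=\mathcal{NP}$, no output-polynomial algorithm does the following: given an acyclic CSP over $\{0,1,2,3\}$ and a list of involutions that are constraint symmetries, it lists the survivors for a variable order and a value order of its own choice.*

*Proof.* Let $G=\mathbb F_2^k$, where $k$ is least with $2^k>8N^3$. Then $|G|\le16N^3$. There are fewer than $8N^3$ frames, so we can fix a map $t\mapsto F(t)$ from $G\setminus\{0\}$ onto the frames.

*The CSP.* The variables $x_{a,\ell}$ form a matrix with one row for each $a\in G$ and one column for each literal $\ell$. There is one further column $\bot$, and we put $\bot(w)=0$. For a two-element set $U\subseteq G$ and a bit vector $w$, define

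$$s_{U,w}(x_{a,\ell})=\begin{cases}\ell(w)&\text{if }a\in U,\\ 2+\ell(w)&\text{if }a\notin U.\end{cases}$$

For each bit $i$ there is one constraint. Its scope consists of the columns $\bot$, $w_i$ and $\bar w_i$, and it allows the $2\binom{|G|}{2}$ restrictions of the assignments $s_{U,w}$ to these columns. Column $\bot$ determines $U$, so the solutions are exactly the assignments $s_{U,w}$. Any two scopes meet exactly in column $\bot$, so the CSP is acyclic. It has polynomial size.

*The symmetries.* Let $t\in G$, and let $\tau$ be an involution of the literals that commutes with negation. Put $\tau\bot=\bot$ and define $\sigma_{t,\tau}(x_{a,\ell})=x_{a+t,\tau\ell}$. This is an involution, and

$$s_{U,w}\,\sigma_{t,\tau}=s_{U+t,\,w\tau}. \tag{2}$$

It maps scopes to scopes and, by (2), allowed tuples to allowed tuples. So it is a constraint symmetry.

Let $\phi_i$ exchange $w_i$ with $\bar w_i$. The list $\Sigma$ contains $\sigma_{t,\tau\phi_i}$ for every $t\ne0$, every test $\tau$ of $F(t)$, and every bit $i$ not involved in $\tau$. Here $\tau$ and $\phi_i$ involve disjoint sets of bits, so $\tau\phi_i$ is an involution. The list has polynomial length.

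*Claim 1. If $H$ is not 2-colourable, then under all variable and value orders there are at most $K=64(2m+2)\binom{|G|}{2}$ survivors.*

Let $s_{U,w}$ be a survivor with $U=\{a,a+t\}$, so that $U+t=U$. By Lemma 12, some test $\tau$ of $F(t)$ fixes $w$. For every bit $i$ not involved in $\tau$, equation (2) gives

$$s_{U,w}\le_{lex}s_{U,w\phi_i}.$$

These two solutions differ on every variable in the columns $w_i$ and $\bar w_i$, and nowhere else. The comparison is decided by the earliest such variable, whose value depends only on $U$ and $w_i$. So $U$ determines $w_i$. Thus $U$, $\tau$ and the at most six bits involved in $\tau$ determine the survivor, which proves the claim.

*Claim 2. If $H$ is 2-colourable, then under every variable order and the natural value order there is a survivor $s_{U,w}$ such that $U=\{a,a+t\}$ and $w$ properly colours $H_{F(t)}$.*

For each bit $i$, consider the earliest variable in the columns $w_i$ and $\bar w_i$, and let $\lambda_i$ be the literal that labels its column. Order the bits by the positions of these variables. For a fixed $U$ and $w\ne w'$, we have $s_{U,w}<_{lex}s_{U,w'}$ exactly if $\lambda_i(w)=0$ for the first bit $i$ on which $w$ and $w'$ differ.

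Let $F$ consist of the literals $\lambda_i$ of the first three bits, and choose $t$ with $F(t)=F$. Let $a$ be the row of the very first variable, and put $U=\{a,a+t\}$. Choose $w$ so that the three frame literals are 0 and $H_F$ is properly coloured. Consider any $\sigma_{t',\tau\phi_i}\in\Sigma$.

- If $t'\ne t$, then $a\notin U+t'$, because $t'\neq0$. The first variable has a value of at most 1 in $s_{U,w}$ and of at least 2 in its image.
- If $t'=t$, then $U$ is unchanged. By Lemma 12, the test $\tau$ changes a frame bit, and $\phi_i$ does not touch that bit. So the first changed bit is a frame bit $j$, and $\lambda_j(w)=0$.

In both cases the image is lexicographically greater than $s_{U,w}$. This proves the claim.

*The value order.* Take the disjoint union of 24 copies of the CSP, renaming the values of each copy by a different permutation of $\{0,1,2,3\}$. Give each copy its own symmetries, which fix the other copies. The union is acyclic. Its survivors are the combinations of survivors of the copies under the induced orders, and every copy has at least one survivor. Call a survivor a witness if, in some copy, it encodes a proper colouring as in Claim 2.

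If $H$ is not 2-colourable, there is no witness, and by Claim 1 there are at most $K^{24}$ survivors. If $H$ is 2-colourable, then any value order corresponds to the natural order in one of the copies, and Claim 2 provides a witness. Both statements hold whichever orders the algorithm chooses, so the argument of Lemma 1 applies. □

All lexleader constraints in this construction are in LEX under every variable order, and there are polynomially many of them. The CSP is given extensionally. Theorem 13 therefore shows that Corollaries 8 and 9 of Januschowski et al. (2010) would imply $\mathcal P=\mathcal{NP}$, however the variable order is adapted to the instance.

## 7 Conclusion

When the symmetries and the variable order are given, and $\mathcal P\ne\mathcal{NP}$, a language over a finite ordered domain keeps polynomial delay under lexleader constraints exactly if it has an idempotent binary polymorphism that dominates the maximum. Under the same assumption, being tractable and conservative is not enough, even when the orders may be chosen freely. It is enough for transpositions and row exchanges.

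Two questions remain open. Theorem 13 uses constraints of unbounded arity, and we do not know the classification of fixed finite languages when the algorithm chooses the variable order. Theorem 4 covers the rows of a matrix or its columns, but we do not know whether ordering both at once preserves polynomial delay in every tractable conservative class.

## References

M. Anders, S. Brenner and G. Rattan (2024). The complexity of symmetry breaking beyond lex-leader. *CP 2024*. arXiv:2407.04419.

L. Babai and E. M. Luks (1983). Canonical labeling of graphs. *STOC 1983*.

C. Bessière, E. Hebrard, B. Hnich and T. Walsh (2004). The complexity of global constraints. *AAAI 2004*.

D. A. Cohen (2004). Tractable decision for a constraint language implies tractable search. *Constraints* 9.

D. A. Cohen, P. Jeavons, C. Jefferson, K. E. Petrie and B. M. Smith (2006). Symmetry definitions for constraint satisfaction problems. *Constraints* 11.

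M. C. Cooper, P. Jeavons and A. Z. Salamon (2010). Generalizing constraint satisfaction on trees: hybrid tractability and variable elimination. *Artificial Intelligence* 174.

J. Crawford, M. Ginsberg, E. M. Luks and A. Roy (1996). Symmetry-breaking predicates for search problems. *KR 1996*.

N. Creignou and J.-J. Hébrard (1997). On generating all solutions of generalized satisfiability problems. *RAIRO Theoretical Informatics and Applications* 31.

N. Creignou, F. Olive and J. Schmidt (2011). Enumerating all solutions of a Boolean CSP by non-decreasing weight. *SAT 2011*.

M. R. Garey and D. S. Johnson (1979). *Computers and Intractability*. Freeman.

T. Januschowski, B. M. Smith and M. R. C. van Dongen (2010). Symmetry breaking with polynomial delay. arXiv:1012.5585.

P. Jeavons, D. A. Cohen and M. Gyssens (1996). A test for tractability. *CP 1996*.

P. Jeavons and M. C. Cooper (1995). Tractable constraints on ordered domains. *Artificial Intelligence* 79.

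P. Jonsson, F. Kuivinen and G. Nordh (2008). MAX ONES generalized to larger domains. *SIAM Journal on Computing* 38. See also arXiv:cs/0602047.

G. Katsirelos, N. Narodytska and T. Walsh (2010). On the complexity and completeness of static constraints for breaking row and column symmetry. *CP 2010*. arXiv:1007.0602.

E. L. Lawler, J. K. Lenstra and A. H. G. Rinnooy Kan (1980). Generating all maximal independent sets: NP-hardness and polynomial-time algorithms. *SIAM Journal on Computing* 9.

L. Lovász (1973). Coverings and colorings of hypergraphs. *Fourth Southeastern Conference on Combinatorics, Graph Theory, and Computing*.

N. Narodytska and T. Walsh (2013). Breaking symmetry with different orderings. *CP 2013*. arXiv:1306.5053.

R. C. Read (1978). Every one a winner. *Annals of Discrete Mathematics* 2.

A. Z. Salamon and P. Jeavons (2008). Perfect constraints are tractable. *CP 2008*.

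D. Scheder and J. Tantow (2025). PLS-completeness of string permutations. arXiv:2505.02622.

M. Wild (2012). Output polynomial enumeration of all fixed-cardinality ideals of a poset, respectively all fixed-cardinality subtrees of a tree. arXiv:1208.2180.

M. Yannakakis (1981). Algorithms for acyclic database schemes. *VLDB 1981*.
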